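\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Bf}{\mathbf f}
\newcommand{\bu}{\bar u}
\newcommand{\bx}{\bar x}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf Second-Order Necessary Conditions for Optimal Controls without Second Derivatives}
\author{Claude}
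\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} We study free-endpoint optimal control problems whose control set is a separable metric space. Lou's integral and pointwise conditions for singular controls are extended to Hamiltonians that have only a Lipschitz gradient in the state. In general, the second-order adjoint becomes a homogeneous function. It can be taken to be one matrix function, driven by the generalized Hessian and independent of the variation, provided that at almost every time the singular velocities are all reversible, or the reversible ones have codimension at most one (integral condition) or at most two (pointwise condition). Both bounds are sharp. In particular, the pointwise condition holds with one matrix adjoint for all planar systems, and this fails in dimension three.
\end{quote}

\section{Introduction}

This paper concerns second-order necessary conditions for controls that are singular in the sense of Pontryagin's maximum principle. The subject goes back to \cite{Goh,Jac,GK,Wa}. For free-endpoint problems, Lou proved an integral condition when the control set is a separable metric space, and a pointwise condition when it is a Polish space \cite[Theorems 4.1 and 4.3]{Lou}. These results were carried over to manifolds in \cite{CDZ} and to endpoint constraints in \cite{DZ}. For related developments, see \cite{FH,Io,AM}. To our knowledge, all these works need second derivatives of the dynamics with respect to the state. In \cite{Lou} they enter through the second-order adjoint equation
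\begin{equation}\label{lyap}
\dot W+A^\top W+WA+H_{xx}=0,\qquad W(T)=0.
\end{equation}
This excludes such common terms as a penalty $\max(c(x),0)^2$, the squared distance to a convex set, or a drag $|x|x$, whose first derivatives are only locally Lipschitz.

At first order, the loss of a derivative is well understood. The adjoint equation becomes an inclusion, and one solution of it serves all times and all control values \cite{Cl}. We ask whether the same is true of \eqref{lyap}.

It is helpful to look first at a function $\vp$ on $\R^n$ with Lipschitz gradient. Its generalized Hessian \cite{HSN} is
\[
\partial^2\vp(x)=\bigcap_{\delta>0}\overline{\rm co}\,\{\vp''(y):\ |y-x|<\delta,\ \vp''(y)\text{ exists}\}.
\]
Let $0$ minimize $\vp$ on a convex cone $K$, with $\nabla\vp(0)=0$. By the Taylor formula of \cite{HSN}, each $\ell\in K$ has its own $M\in\partial^2\vp(0)$ with $\ip{M\ell,\ell}\ge0$. If $K$ is a linear space, one $M$ serves all $\ell$; this is essentially Bony's maximum principle \cite{Bo}. If $K$ is an orthant of $\R^3$, there may be no such $M$ (see Section 5). Nor can one pass to a smooth supporting function: already in the plane, there need not be one whose Hessian lies in $\partial^2\vp(0)$ \cite{BDS}.

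In a control problem, one irreversible singular velocity available on a time interval already produces orthants of variations of every dimension. One might therefore expect a common adjoint only when all variations are reversible. However, the variations act in order of time, and the past affects the future only through the state. We show that this gives a common adjoint in many irreversible cases.

Let $d(t)$ be the codimension of the reversible singular velocities in the linear space spanned by the states that singular variations reach at time $t$ (see Section 4); always $d(t)\le n$. We keep the assumptions under which \cite{Lou} proves the maximum principle. We add only that the Hamiltonian along the optimal control has a Lipschitz gradient in $x$, or a supporting minorant with this property. The results are as follows.
\begin{itemize}
\item[(a)] With no further restriction, both of Lou's conditions hold with one homogeneous function in place of the quadratic form of $H_{xx}$ (Theorems \ref{T31} and \ref{T33}). For smooth data these are Lou's theorems, without the Polish assumption.
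\item[(b)] If at almost every $t$ either all singular velocities are reversible or $d(t)\le1$, the integral condition holds with one solution of \eqref{lyap}, where $H_{xx}$ is replaced by a selection of the generalized Hessian (Theorem \ref{T43}).
\item[(c)] The same holds for the pointwise condition with $d(t)\le2$ (Theorem \ref{T44}).
\item[(d)] Neither bound can be raised, whatever the shape of the cone of irreversible velocities (Theorem \ref{T51}).
\end{itemize}
Thus, for $d=2$, the pointwise condition survives although the integral condition, from which it is derived in the smooth theory, does not. We do not treat endpoint constraints or sufficient conditions.

Section 2 adapts the local linearization of \cite{Lou}, and Section 3 proves (a) by averaging over scales. Section 4 is the main part. It proves (b) and (c) by combining dynamic programming with two classical facts: an infimum of supersolutions is a supersolution, and a homogeneous subharmonic function in the plane is trigonometrically convex \cite[Ch.~I]{Le}. Section 5 contains the examples.

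\section{Local Linearization along an Optimal Control}

We consider the system and the cost
\[
\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0,\qquad J(u)=\int_0^Tf^0(t,x(t),u(t))\,dt,
\]
where $x(t)\in\R^n$ and $u:[0,T]\to U$ is measurable. The first two assumptions are those of \cite{Lou}.

\medskip
(S1) $U$ is a separable metric space.

(S2) $\Bf=(f^0,f)$ is measurable in $t$, continuous in $(x,u)$, and $C^1$ and $L$-Lipschitz in $x$. Also $|\Bf(t,0,u)|\le L$.
\medskip

Throughout, $\bu$ is optimal in the following local sense: $J(u)\ge J(\bu)$ whenever the measure of $\{u\ne\bu\}$ is small enough. Let $\bx$ be its trajectory and $A(t)$ the Jacobian matrix of $f(t,\cdot,\bu(t))$ at $\bx(t)$. Define
\begin{gather*}
\dot\psi=-A^\top\psi+f^0_x(t,\bx,\bu),\quad\psi(T)=0,\qquad \dot\Phi=A\Phi,\quad\Phi(0)=I,\\
H(t,x,v)=\ip{\psi(t),f(t,x,v)}-f^0(t,x,v),\qquad\bar H(t,x)=H(t,x,\bu(t)),\\
\bar U(t)=\{v\in U:\ H(t,\bx(t),v)=\bar H(t,\bx(t))\}.
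\end{gather*}
By the maximum principle, $\bar U(t)$ is almost everywhere the set of maximizers of $H(t,\bx(t),\cdot)$. Its measurable selections are the \emph{singular controls}.

Assumption (S3) of \cite{Lou} requires all of $\Bf$ to be $C^2$ in $x$ with bounded second derivatives. We replace it by a one-sided condition on one scalar function.

\medskip
(S3$'$) There are $r,L'>0$ and a function $\eta(t,\xi)$ on $[0,T]\times\{|\xi|<r\}$, measurable in $t$ and with $L'$-Lipschitz gradient in $\xi$, such that $\eta(t,0)=0$, $\eta_\xi(t,0)=0$ and
\begin{equation}\label{eta}
\bar H(t,\bx(t)+\xi)-\bar H(t,\bx(t))-\ip{\bar H_x(t,\bx(t)),\xi}\ge\eta(t,\xi).
\end{equation}

Put $\cM(t)=\partial^2_\xi\eta(t,0)$. When $\bar H_x$ is Lipschitz in $x$ uniformly in $t$, we take equality in \eqref{eta}, so that $\cM(t)=\partial_x^2\bar H(t,\bx(t))$. Let $\cN$ be the set of measurable selections of $\cM$. It is bounded, closed and convex in $L^2$, hence weakly compact. A \emph{matrix adjoint} is a solution of
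\begin{equation}\label{adj}
\dot W+A^\top W+WA+M=0,\qquad W(T)=0,\qquad\text{with }M\in\cN.
\end{equation}
For $z=(g,p)\in L^1(0,T;\R^{2n})$, let $X_z$ solve $\dot X=AX+g$, $X(0)=0$. Differentiating $\ip{WX_z,X_z}$ gives
\begin{equation}\label{Q}
Q_W(z):=\int_0^T\ip{Wg+p,X_z}\,dt=\int_0^T\Big[\tfrac12\ip{MX_z,X_z}+\ip{p,X_z}\Big]dt.
\end{equation}
The \emph{jet} of $v\in\bar U(t)$ is
\[
z(t,v)=\big(f(t,\bx(t),v)-f(t,\bx(t),\bu(t)),\ H_x(t,\bx(t),v)-\bar H_x(t,\bx(t))\big).
\]
In this notation, Lou's two conditions, in which $M=\bar H_{xx}$, read
\begin{align}
&Q_W\big(z(\cdot,u(\cdot))\big)\le0&&\text{for every singular control }u,\tag{I}\\
&\ip{W(t)g+p,g}\le0&&\text{for a.e. $t$ and all }(g,p)=z(t,v),\ v\in\bar U(t).\tag{P}
\end{align}

If $U$ is not Polish, $\bar U(\cdot)$ may have too few measurable selections \cite[Example 1]{Lou}. We therefore complete the set of vector fields. Let $\mathcal F$ be the set of $L$-Lipschitz maps $\mathbf F=(F^0,F):\R^n\to\R^{1+n}$ with $|\mathbf F(0)|\le L$. It is compact and metrizable under locally uniform convergence. Let $Z(t)$ be the closure of $\{\Bf(t,\cdot,v):v\in U\}$ in $\mathcal F$, and put $H^{\mathbf F}(t,x)=\ip{\psi(t),F(x)}-F^0(x)$. Let $Z_0(t)$ consist of those $\mathbf F\in Z(t)$ that are differentiable at $\bx(t)$ and satisfy $H^{\mathbf F}(t,\bx(t))=\bar H(t,\bx(t))$. Their jets are defined as above, with $\mathbf F$ in place of $\Bf(t,\cdot,v)$. Finally, set
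\begin{align*}
C(t)&=\text{the closed convex cone in $\R^{2n}$ generated by the jets of }Z_0(t),\\
\cK&=\{z\in L^1(0,T;\R^{2n}):\ z(t)\in C(t)\text{ a.e.}\}.
\end{align*}
The cone $C(t)$ contains the jets of all $v\in\bar U(t)$. It is generated by them when $U$ is compact.

\begin{Lemma}\label{L21}
Assume {\rm(S1)} and {\rm(S2)}. There are measurable selections $\mathbf F_1,\mathbf F_2,\dots$ of $Z_0$ whose jets $z_i(t)$ are bounded and generate the closed convex cone $C(t)$ for a.e.\ $t$. The finite sums $\sum a_iz_i$ with bounded measurable $a_i\ge0$ are dense in $\cK$.
\end{Lemma}

\begin{proof}
Let $(v_l)$ be dense in $U$. Then $Z(t)$ is the closure of $\{\Bf(t,\cdot,v_l)\}_l$, so its graph is Lebesgue$\,\otimes\,$Borel measurable. The pairs $(x,\mathbf F)$ with $\mathbf F$ differentiable at $x$ form a Borel set, on which the derivative is a Borel map. Hence the graph of $Z_0$ is measurable, and so is the jet on it.

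A Lebesgue$\,\otimes\,$Borel subset of $[0,T]\times\mathcal F$ has a Lebesgue measurable projection on $[0,T]$, and a measurable selection over this projection \cite[Theorems III.22, III.23]{CV}. For each rational ball of $\R^{2n}$, apply this to the part of the graph where the jet lies in the ball. Extend the selection by $\Bf(t,\cdot,\bu(t))$. This gives the $\mathbf F_i$. Their jets are bounded by (S2).

Enumerate the finite combinations of the $z_i$ with nonnegative rational coefficients. Given $z\in\cK$ and $\ve>0$, choose at each $t$ the first one within $\ve$ of $z(t)$, and replace it by $0$ where its index exceeds $N$. Letting $N\to\infty$ and then $\ve\to0$ proves the density.
\end{proof}

\begin{Lemma}\label{L22}
Assume {\rm(S1)}, {\rm(S2)} and {\rm(S3$'$)}. For each finite sum $z=(g,p)=\sum a_iz_i$ as in Lemma \ref{L21},
\begin{equation}\label{lim}
\limsup_{\alpha\to0^+}\int_0^T\Big[\alpha^{-2}\eta(t,\alpha X_z)+\ip{p,X_z}\Big]dt\le0.
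\end{equation}
\end{Lemma}

\begin{proof}
Write $\bar\Bf(t,x)=\Bf(t,x,\bu(t))$. Let $x^\alpha$ and $J^\alpha$ be the trajectory and the cost for the data $\Bf^\alpha=\bar\Bf+\alpha\sum a_i(\mathbf F_i-\bar\Bf)$. We first show that $J^\alpha\ge J(\bu)$ for small $\alpha$, by chattering as in \cite[Lemma 2.2]{Lou}.

Let $u_i^\ve(t)$ be the first $v_l$ such that $\Bf(t,\cdot,v_l)$ is within $\ve$ of $\mathbf F_i(t)$ in $\mathcal F$. Divide $[0,T]$ into intervals $\Delta$ of length at most $\ve$. In each of them take disjoint subintervals of lengths $\alpha\int_\Delta a_i$. Put $u^\ve=u_i^\ve$ on the $i$-th subinterval and $u^\ve=\bu$ elsewhere. The set $\{u^\ve\ne\bu\}$ has measure $O(\alpha)$, so $J(u^\ve)\ge J(\bu)$. As $\ve\to0$, the indicator of the union of the $i$-th subintervals tends weakly$^*$ to $\alpha a_i$. Therefore
\[
\int_0^t\Bf(s,x^\alpha(s),u^\ve(s))\,ds\to\int_0^t\Bf^\alpha(s,x^\alpha(s))\,ds
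\]
uniformly in $t$. Gronwall's inequality gives $J(u^\ve)\to J^\alpha$, as required.

Put $\xi^\alpha=x^\alpha-\bx$. By (S2), $\xi^\alpha=O(\alpha)$ and $\dot\xi^\alpha=A\xi^\alpha+\alpha g+\alpha\rho^\alpha$, where $\rho^\alpha\to0$ boundedly and pointwise. Hence $\xi^\alpha/\alpha\to X_z$ uniformly. The adjoint equation gives $\int\ip{\psi,\dot\xi^\alpha}=\int\ip{\bar H_x(t,\bx),\xi^\alpha}$, and so
\[
0\ge J(\bu)-J^\alpha=\int_0^T\Big[\bar H(t,x^\alpha)-\bar H(t,\bx)-\ip{\bar H_x(t,\bx),\xi^\alpha}\Big]dt
+\alpha\sum_i\int_0^Ta_i\,(H^{\mathbf F_i}-\bar H)(t,x^\alpha)\,dt.
\]
The first integral is at least $\int\eta(t,\xi^\alpha)=\int\eta(t,\alpha X_z)+o(\alpha^2)$. The function $H^{\mathbf F_i}-\bar H$ is Lipschitz in $x$, vanishes at $\bx(t)$ and is differentiable there. By dominated convergence, the last term equals $\alpha^2\int\ip{p,X_z}+o(\alpha^2)$.
\end{proof}

\section{Second-Order Conditions with a Homogeneous Adjoint}

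We call a function $\vp$ \emph{homogeneous} if $\vp(sy)=s^2\vp(y)$ for all $s\ge0$. It need not be even.

\begin{Theorem}\label{T31}
Assume {\rm(S1)}, {\rm(S2)} and {\rm(S3$'$)}, and let $\bu$ be optimal. There is a function $q(t,\xi)$, measurable in $t$ and homogeneous with $L'$-Lipschitz gradient in $\xi$, such that $q_{\xi\xi}(t,\xi)\in\cM(t)$ almost everywhere and
\begin{equation}\label{hom}
\int_0^T\Big[q(t,X_z)+\ip{p,X_z}\Big]dt\le0\qquad\text{for all }z=(g,p)\in\cK.
\end{equation}
\end{Theorem}

\begin{proof}
Define
\[
q_k(t,\xi)=\frac1k\int_k^{2k}e^{2s}\eta(t,e^{-s}\xi)\,ds\quad\text{for }|\xi|<re^k,
\]
and $q_k=0$ otherwise. On this ball, $q_k(t,\cdot)$ has an $L'$-Lipschitz gradient and vanishes to first order at $0$. For fixed $\tau,\xi$ and large $k$, a shift of $s$ gives
\[
|e^{2\tau}q_k(t,e^{-\tau}\xi)-q_k(t,\xi)|\le L'|\tau||\xi|^2/k .
\]
The sequence is bounded in $L^2(dt\otimes e^{-|\xi|}d\xi)$. By Mazur's lemma, some convex combinations $\tilde q_k$ of $q_k,q_{k+1},\dots$ converge almost everywhere. By equicontinuity they converge in $C^1_{\rm loc}(\R^n)$ for a.e.\ $t$. The limit $q$ is homogeneous and has an $L'$-Lipschitz gradient.

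Let $\rho$ be a smooth compactly supported probability density. Fix $\xi$ and $\delta>0$. For large $k$, the matrix $(\tilde q_k*\rho)_{\xi\xi}(t,\xi)$ is an average of Hessians of $\eta(t,\cdot)$ over the ball of radius $\delta$. Letting $k\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{moll}
(q*\rho)_{\xi\xi}(\cdot,\xi)\in\cN\qquad\text{for every }\xi.
\end{equation}
Thus $q_{\xi\xi}(t,\xi)\in\cM(t)$ almost everywhere, and $\cN\neq\emptyset$.

Inequality \eqref{lim} passes to the averages $\tilde q_k$, hence to $q$ by dominated convergence. It extends to all of $\cK$ by Lemma \ref{L21}.
\end{proof}

Replace $X,\ g,\ p,\ q(t,\xi),\ M,\ W$ by
\[
\Phi^{-1}X,\quad\Phi^{-1}g,\quad\Phi^\top p,\quad q(t,\Phi\xi),\quad\Phi^\top M\Phi,\quad\Phi^\top W\Phi .
\]
This preserves \eqref{adj}, \eqref{Q}, \eqref{hom}, \eqref{moll} and (P), with $A$ replaced by $0$. \emph{In the lemmas and proofs of the rest of this section and of Section 4, we therefore take $A=0$.} Then $X_z(t)=\int_0^tg$ and $W(t)=\int_t^TM$. The assumptions of Theorem \ref{T31} remain in force.

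Let $\cT$ be the set of $t\in(0,T)$ that are Lebesgue points of all the $z_i$ and at which the $z_i(t)$ generate $C(t)$. It has full measure. A \emph{chain} is a finite list of \emph{jumps} $(t_j,g_j,p_j)$, $1\le j\le k$, with $t_1\le\dots\le t_k$ in $\cT$ and $(g_j,p_j)\in C(t_j)$. We put $t_{k+1}=T$.

\begin{Lemma}\label{L32}
For every chain, with $Y_0=0$ and $Y_j=g_1+\dots+g_j$,
\begin{equation}\label{chain}
\sum_{j=1}^k\Big[\ip{p_j,Y_{j-1}+\tfrac12g_j}+\int_{t_j}^{t_{j+1}}q(t,Y_j)\,dt\Big]\le0.
\end{equation}
\end{Lemma}

\begin{proof}
By continuity, we may assume that $(g_j,p_j)=\zeta_j(t_j)$, where $\zeta_j$ is a finite combination of the $z_i$ with nonnegative constant coefficients. For small $\ve$, the intervals $\Delta_j=(t_j+(j-1)\ve,t_j+j\ve)$ are disjoint and ordered. Take $z=\ve^{-1}\sum_j1_{\Delta_j}\zeta_j$ in \eqref{hom}. Since $t_j$ is a Lebesgue point, $\ve^{-1}\int_{\Delta_j}|\zeta_j-\zeta_j(t_j)|\to0$. Hence
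\[
X_z\big(t_j+(j-1+s)\ve\big)\to Y_{j-1}+sg_j\quad\text{uniformly in }s\in[0,1],
\]
and \eqref{chain} follows as $\ve\to0$.
\end{proof}

In the original variables, the case $k=1$ is the following statement.

\begin{Theorem}\label{T33}
Under the assumptions of Theorem \ref{T31}, and with the same $q$, for a.e.\ $t$ and all $(g,p)\in C(t)$,
\[
\int_t^Tq\big(s,\Phi(s)\Phi(t)^{-1}g\big)\,ds+\tfrac12\ip{p,g}\le0 .
\]
\end{Theorem}

\begin{Remark}
Under Lou's assumption (S3), $\cM(t)=\{\bar H_{xx}(t,\bx(t))\}$ and $q=\frac12\ip{\bar H_{xx}\xi,\xi}$. Theorems \ref{T31} and \ref{T33} then give (I) and (P) for every separable metric space $U$.
\end{Remark}

\section{Second-Order Conditions with a Matrix Adjoint}

Define the linear spaces
\[
D(t)=\{g:\ \pm(g,p)\in C(t)\text{ for some }p\},\qquad R(t)=\spn\{X_z(t):z\in\cK\}.
\]
We call the elements of $D(t)$ \emph{reversible velocities}. With $A=0$, the space $R(t)$ increases with $t$, since $z$ can be cut off after any time. For $t\in\cT$, it contains $g$ for every $(g,p)\in C(t)$: use $\ve^{-1}1_{(t-\ve,t)}z_i$ and let $\ve\to0$. For $m=1,2$ put
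\[
d(t)=\dim R(t)-\dim D(t),\qquad
C_m(t)=\begin{cases}C(t),&d(t)\le m,\\ \{(g,p)\in C(t):g\in D(t)\},&d(t)>m.\end{cases}
\]
These definitions are compatible with the change of variables of Section 3.

For a chain $\gamma$, let $Q_W(\gamma)$ be the left side of \eqref{chain} with $q$ replaced by $\frac12\ip{M(t)\xi,\xi}$. Summation by parts gives
\begin{equation}\label{Qchain}
Q_W(\gamma)=\sum_j\ip{W(t_j)g_j+p_j,\ Y_{j-1}+\tfrac12g_j}.
\end{equation}

We need a notion of supersolution for degenerate operators. Let $G_\Sigma$ be a centered Gaussian vector with covariance $\Sigma\ge0$, taking values in a finite-dimensional space $V$. We write $\vp\in\cS(\Sigma,c)$ if $\vp:V\to\R$ is continuous and homogeneous, and
\begin{equation}\label{S}
\E\,\vp(y+\sqrt s\,G_\Sigma)\le\vp(y)+cs\qquad\text{for all }y\in V,\ s>0.
\end{equation}
For a quadratic form $P$, this means $\E P(G_\Sigma)\le c$. The constants $c$ add when functions are added. Inequality \eqref{S} is preserved by translating $\vp$, adding a constant to it, and taking infima. It also passes to a quotient of $V$ through which $\vp$ factors.

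Now take finitely many chains $\gamma^1,\dots,\gamma^N$. Merge them into one chain $(t_j,g_j,p_j)_{j\le k}$, keeping the order within each. Let $Y^i_j$ be the sum of those $g_l$, $l\le j$, that come from $\gamma^i$. Set
\[
\Sigma_j=\sum_iY^i_j(Y_j^i)^\top,\qquad D_j=D(t_j),\qquad K_j=D_j+\R_+g_j\subset R(t_j).
\]
A sequence $Y=(Y_1,\dots,Y_k)$ is \emph{feasible} if $Y_j-Y_{j-1}\in K_j$ for all $j$, where $Y_0=0$. Each $Y^i$ is feasible.

\begin{Lemma}\label{L41}
There are homogeneous functions $\vp_j$ on $\R^n$ with Lipschitz gradients, and continuous functions $c_j(\Sigma)$, such that:
\begin{itemize}
\item[\rm(i)] $\sum_j\vp_j(Y_j)\ge0$ for every feasible $Y$;
\item[\rm(ii)] $\vp_j\in\cS(\Sigma,c_j(\Sigma))$ for every $\Sigma\ge0$;
\item[\rm(iii)] some matrix adjoint satisfies $\sum_iQ_W(\gamma^i)\le-\sum_jc_j(\Sigma_j)$.
\end{itemize}
\end{Lemma}

\begin{proof}
We begin with a form of Goh's condition \cite{Goh}. Let $t\in\cT$, $\pm(e,\pi)\in C(t)$ and $(g,p)\in C(t)$. Apply \eqref{chain} to the three jumps $s(e,\pi)$, $(g,p)$, $-s(e,\pi)$ at time $t$. The left side is a constant plus $s(\ip{p,e}-\ip{\pi,g})$. Since $s\in\R$ is arbitrary,
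\begin{equation}\label{goh}
\ip{p,e}=\ip{\pi,g}.
\end{equation}

Choose a linear map $\pi_j$ on $D_j$ with $\pm(e,\pi_je)\in C(t_j)$. If $g_j\notin D_j$, extend it by $\pi_jg_j=p_j$. By \eqref{goh}, the form $\ip{\pi_jy,y'}$ is symmetric on $\spn K_j$. So $\pi_j$ is the restriction of a symmetric matrix $S_j$, and $(y,S_jy)\in C(t_j)$ for all $y\in K_j$. Put $S_{k+1}=0$ and
\[
\vp_j(y)=-\int_{t_j}^{t_{j+1}}q(t,y)\,dt-\tfrac12\ip{(S_j-S_{j+1})y,y}.
\]
For feasible $Y$, apply \eqref{chain} to the jumps $(h_j,S_jh_j)$, where $h_j=Y_j-Y_{j-1}$. Since
\begin{equation}\label{tel}
\ip{S_jh_j,Y_{j-1}+\tfrac12h_j}=\tfrac12\ip{S_jY_j,Y_j}-\tfrac12\ip{S_jY_{j-1},Y_{j-1}},
\end{equation}
we obtain (i).

Let $\vp_j^M$ be the quadratic form obtained from $\vp_j$ by replacing $q$ with $\frac12\ip{M(t)y,y}$. Put
\[
c_j(\Sigma)=\max_{M\in\cN}\E\,\vp_j^M(G_\Sigma).
\]
This is Lipschitz in $\Sigma$. By \eqref{moll}, $\frac12\tr(\Sigma(\vp_j*\rho)'')\le c_j(\Sigma)$ everywhere. Hence
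$\frac d{ds}\E(\vp_j*\rho)(y+\sqrt sG_\Sigma)\le c_j(\Sigma)$.
Integrating and letting $\rho$ shrink to a point gives (ii).

For (iii), observe that $(0,p_j-S_jg_j)\in C(t_j)$. Indeed, it is zero if $g_j\notin D_j$, and otherwise $-(g_j,S_jg_j)\in C(t_j)$. Suppose the $j$-th jump comes from $\gamma^i$. Apply \eqref{chain} to the earlier jumps of $\gamma^i$, followed by $\frac12(g_j,p_j)$ and $s(0,p_j-S_jg_j)$ at time $t_j$. Letting $s\to+\infty$ gives
\[
\ip{p_j-S_jg_j,\ Y^i_{j-1}+\tfrac12g_j}\le0.
\]
With \eqref{tel}, this yields $Q_W(\gamma^i)\le-\sum_j\vp_j^M(Y^i_j)$. Summing over $i$,
\[
\sum_iQ_W(\gamma^i)\le-\sum_j\E\,\vp_j^M(G_{\Sigma_j})\qquad\text{for all }M\in\cN.
\]
The $j$-th term involves $M$ only on $(t_j,t_{j+1})$, so one $M$ attains all the maxima $c_j(\Sigma_j)$.
\end{proof}

We shall use this lemma in the following way. Let $\mathcal G$ be a class of chains that is stable under multiplying all $(g_j,p_j)$ by a common nonnegative number. Suppose that
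\begin{equation}\label{goal}
\sum_jc_j(\Sigma_j)\ge0\qquad\text{for every finite family of chains in }\mathcal G.
\end{equation}
\emph{Then one matrix adjoint satisfies $Q_W\le0$ on all of $\mathcal G$.} Indeed, $Q_W(\gamma)$ is affine and weakly continuous in $M$. If there were no such adjoint, then by compactness there would be none for some finite family $\gamma^1,\dots,\gamma^N$. Separation in $\R^N$ would give $\mu_i\ge0$ with $\sum\mu_iQ_W(\gamma^i)>0$ for all $M\in\cN$. This contradicts (iii) and \eqref{goal} for the chains $\sqrt{\mu_i}\gamma^i$.

The next lemma is where the dimension enters. Half-spaces are closed and have the origin on their boundary; the zero space counts as a half-space of itself.

\begin{Lemma}\label{L42}
Let $\dim V\le2$, let $\Sigma$ be nondegenerate on $V$, and let $\vp\in\cS(\Sigma,c)$. Let $w\le\vp$, and suppose that $w(y)\ge w(-y)$ for all $y$ in some half-space $V_+$. Then there is a quadratic form $P$ with $P\ge w$ on $V$ and $\E P(G_\Sigma)\le c$.
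\end{Lemma}

\begin{proof}
It suffices to find $P$ with $P\ge\vp$ on $V_+$ and $\E P(G_\Sigma)\le c$, because then $P(-y)=P(y)\ge w(y)\ge w(-y)$ for $y\in V_+$.

If $V=\{0\}$, then \eqref{S} gives $c\ge0$, and we take $P=0$. Otherwise choose coordinates in which $\Sigma=I$. Letting $s\to0$ in \eqref{S} gives $\frac12\Delta\vp\le c$ in distributions. If $\dim V=1$, take $P=cy^2$.

Let $\dim V=2$. In polar coordinates with $V_+=\{|\theta|\le\pi/2\}$, write $\vp=r^2(\frac c2+h(\theta))$. Then $h''+4h\le0$. If $h$ is smooth, then with $a=h(0)$ and $b=h'(0)/2$,
\[
h(\theta)=a\cos2\theta+b\sin2\theta+\frac12\int_0^\theta\sin\big(2(\theta-s)\big)\,(h''+4h)(s)\,ds .
\]
The last term is nonpositive for $|\theta|\le\pi/2$. Hence
\[
h(\theta)\le a\cos2\theta+b\sin2\theta\qquad(|\theta|\le\pi/2).
\]
For general $h$, apply this to its mollifications and pass to the limit. The numbers $b$ stay bounded, since $h(\pi/4)\le b\le-h(-\pi/4)$. Take $P=r^2(\frac c2+a\cos2\theta+b\sin2\theta)$.
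\end{proof}

We can now prove the integral condition.

\begin{Theorem}\label{T43}
Assume {\rm(S1)}, {\rm(S2)} and {\rm(S3$'$)}, and let $\bu$ be optimal. There is a matrix adjoint $W$ such that
\[
Q_W(z)\le0\qquad\text{for every integrable $z$ with }z(t)\in C_1(t)\text{ a.e.},
\]
and $\ip{W(t)g+p,g}\le0$ for a.e.\ $t$ and all $(g,p)\in C_1(t)$. In particular, {\rm(I)} and {\rm(P)} hold with this $W$ if $C_1(t)=C(t)$ a.e.
\end{Theorem}

\begin{proof}
We verify \eqref{goal} for the class of chains with all $(g_j,p_j)\in C_1(t_j)$.

\emph{Step 1: splitting into blocks.} Let $j_1<\dots<j_\nu$ be the indices with $g_j\notin D_j$. At such an index $d(t_j)\le1$. Hence $\spn K_j=R(t_j)$, and $K_j=\{y\in R(t_j):\ell_j(y)\ge0\}$ for a linear functional $\ell_j$. Cut $\{1,\dots,k\}$ into consecutive blocks $I_0,\dots,I_\nu$, where $I_b$ starts at $j_b$ for $b\ge1$, and $I_0$ may be empty.

Let $E$ be the linear space of sequences with $Y_j-Y_{j-1}\in\spn K_j$ for all $j$. The conditions before index $j$ imply $Y_{j-1}\in R(t_j)$. So the condition at $j=j_b$ says only that $Y_j\in R(t_j)$. Thus $E=E_0\times\dots\times E_\nu$, where $E_b$ carries the variables $y_b=(Y_j)_{j\in I_b}$. A point of $E$ is feasible exactly when
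\[
\sigma_b(y_b):=\ell_{j_b}(Y_{j_b})\ \ge\ \ell_{j_b}(Y_{j_b-1})=:\tau_{b-1}(y_{b-1}),\qquad b=1,\dots,\nu.
\]
Put $\sigma_0=0$ and $\tau_\nu=0$.

Fix $\ve>0$ and set $\chi_b(y_b)=\sum_{j\in I_b}(\vp_j(Y_j)+\ve|Y_j|^2)$. By Lemma \ref{L41}(i), $\sum\chi_b$ is positive at nonzero feasible points. By compactness of the unit sphere, as in Finsler's lemma, there is $\kappa>0$ with
\begin{equation}\label{pen}
\sum_{b=0}^\nu\chi_b(y_b)+\kappa\sum_{b=1}^\nu\big[(\tau_{b-1}(y_{b-1})-\sigma_b(y_b))^+\big]^2\ge0\qquad\text{on }E.
\end{equation}
Let $y^i_b$ be the blocks of $Y^i$. For $\delta>0$ define the nondegenerate covariance $\Theta_b=\sum_iy_b^i(y_b^i)^\top+\delta I$ on $E_b$. Its marginal on $Y_j$ is $\Sigma_j+O(\delta)$. By Lemma \ref{L41}(ii), $\chi_b\in\cS(\Theta_b,e_b)$ with constants $e_b$ such that
\begin{equation}\label{eb}
\lim_{\delta\to0}\sum_be_b=\sum_j\big(c_j(\Sigma_j)+\ve\tr\Sigma_j\big).
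\end{equation}

\emph{Step 2: replacing the blocks by quadratic forms.} For $b=0,\dots,\nu$ in turn, we replace $\chi_b$ by a quadratic form $P_b$ with $\E P_b(G_{\Theta_b})\le e_b$, so that \eqref{pen} remains true.

Fix $y_b$ in the current version of \eqref{pen}. The infimum over the earlier blocks of the terms containing them depends only on $\sigma_b(y_b)$. The corresponding infimum over the later blocks depends only on $\tau_b(y_b)$. Both are finite by \eqref{pen}, and both are homogeneous. A homogeneous function of one variable $s$ has the form $as^2+\beta s|\beta s|$. Thus \eqref{pen} is equivalent to
\[
\chi_b\ge w:=a\sigma_b^2+a'\tau_b^2+\beta\sigma_b|\beta\sigma_b|+\beta'\tau_b|\beta'\tau_b|\qquad\text{on }E_b,
\]
for some real $a,a',\beta,\beta'$. Since $s|s|+s'|s'|$ has the sign of $s+s'$, we have $w(y)\ge w(-y)$ wherever $\beta\sigma_b(y)+\beta'\tau_b(y)\ge0$.

Let $E_b'=\ker\sigma_b\cap\ker\tau_b$ and $\vp(y)=\inf_{h\in E_b'}\chi_b(y+h)$. Then $\vp\ge w$, so $\vp$ is finite. It is semiconcave, because $\chi_b$ has a Lipschitz gradient, and hence continuous. So $\vp\in\cS(\Theta_b,e_b)$. Lemma \ref{L42} on $E_b/E_b'$ gives a form $P_b\ge w$, as required.

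\emph{Step 3: conclusion.} Now \eqref{pen} holds with all the $P_b$ in place of the $\chi_b$. Setting all blocks but one equal to zero shows that $\sum_b\tr P_b\ge-c'\kappa$, where $c'$ does not depend on $\delta$. At the feasible points $Y^i$ the penalty vanishes. Therefore
\[
\sum_be_b\ge\sum_i\sum_bP_b(y_b^i)+\delta\sum_b\tr P_b\ge-c'\kappa\delta.
\]
Let $\delta\to0$ and then $\ve\to0$. By \eqref{eb} we obtain \eqref{goal}. So one $W$ satisfies $Q_W(\gamma)\le0$ for all chains of our class. Chains with one jump give the pointwise statement.

Let $z=(g,p)$ be a bounded measurable selection of $C_1$. Choose $k$ independent uniformly distributed times in $[0,T]$, and form the chain with jumps $z(t)$ at these times. By \eqref{Qchain}, the mean of $Q_W(\gamma)$ is $k(k-1)T^{-2}Q_W(z)+O(k)$. Letting $k\to\infty$ gives $Q_W(z)\le0$. Integrable $z$ are handled by truncation.
\end{proof}

For the pointwise condition, one more dimension is allowed. The reason is that an irreversible velocity makes the value function monotone, and in the plane this supplies the half-space needed in Lemma \ref{L42}.

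\begin{Theorem}\label{T44}
Assume {\rm(S1)}, {\rm(S2)} and {\rm(S3$'$)}, and let $\bu$ be optimal. There is a matrix adjoint $W$ such that, for a.e.\ $t$,
\[
\ip{W(t)g+p,g}\le0\qquad\text{for all }(g,p)\in C_2(t).
\]
In particular, {\rm(P)} holds with this $W$ if $C_2(t)=C(t)$ a.e.
\end{Theorem}

\begin{proof}
By \eqref{Qchain}, it suffices to verify \eqref{goal} for chains consisting of one jump in $C_2(t)$. For these, $\Sigma_j=\sum_{l\le j}g_lg_l^\top$.

\emph{Step 1: preparation.} Let $V_0=\{0\}$ and $V_j=\spn(K_1\cup\dots\cup K_j)\subset R(t_j)$. Let $\Pi_l$ be the orthogonal projection on $D_l$. Fix $\ve>0$ and put
\[
\Theta_0=0,\qquad\Theta_j=\Sigma_j+\ve\sum_{l\le j}\Pi_l,\qquad\chi_j=\vp_j+\ve|\cdot|^2,\qquad e_j=c_j(\Theta_j)+\ve\tr\Theta_j.
\]
Then $\Theta_j$ has range $V_j$, and $\chi_j\in\cS(\Theta_j,e_j)$. Define $\Psi_0=0$ and
\[
\Psi_j(Y_1,\dots,Y_j)=\sum_{l\le j}\Big[\chi_l(Y_l)+\kappa\dist^2(Y_l-Y_{l-1},K_l)\Big].
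\]
As in \eqref{pen}, we can fix $\kappa$ so large that $\Psi_k\ge0$ everywhere.

We construct, for $j=k,\dots,0$, functions $w_j$ on $V_j$ such that
\begin{gather}
w_j\in\cS(\Theta_j,\ e_{j+1}+\dots+e_k),\label{ind1}\\
\Psi_j(Y_1,\dots,Y_j)+w_j(Y_j)\ge0\qquad\text{for all }Y_l\in V_l.\label{ind2}
\end{gather}
For $j=0$, \eqref{ind1} says that $e_1+\dots+e_k\ge0$. Letting $\ve\to0$ then gives \eqref{goal}. We start with $w_k=0$.

\emph{Step 2: the value function.} Given $w_j$ with $j\ge1$, put $c=e_j+\dots+e_k$ and
\[
\vp(y)=\inf_{h\in V_j}\Big\{(\chi_j+w_j)(y+h)+2\kappa\dist^2(h,K_j)\Big\},\qquad y\in V_j.
\]
Taking $Y_1=\dots=Y_{j-1}=0$ in \eqref{ind2} gives $\chi_j+w_j\ge-\kappa\dist^2(\cdot,K_j)$. Since $\dist^2(y+h,K_j)\le2|y|^2+2\dist^2(h,K_j)$, we get $\vp(y)\ge-2\kappa|y|^2$. So $\vp$ is finite and homogeneous. Using $y+h$ as the variable shows that $\vp-2\kappa|\cdot|^2$ is an infimum of affine functions, so $\vp$ is continuous. Hence $\vp\in\cS(\Theta_j,c)$. Moreover, \eqref{ind2} holds at level $j-1$ for any function $w_{j-1}\ge\vp$ on $V_{j-1}$.

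For $v\in K_j$ we have $\dist(h+v,K_j)\le\dist(h,K_j)$. It follows that
\begin{equation}\label{mon}
\vp(y+v)\ge\vp(y)\qquad\text{for }y\in V_j,\ v\in K_j.
\end{equation}
In particular, $\vp$ factors through $V=V_j/D_j$.

\emph{Step 3: the case $g_j\in D_j$.} Here $G_{\Theta_j}$ and $G_{\Theta_{j-1}}$ have the same law modulo $D_j$. So we may take for $w_{j-1}$ the restriction of $\vp$ to $V_{j-1}$.

\emph{Step 4: the case $g_j\notin D_j$.} Now $d(t_j)\le2$, so $\dim V$ is $1$ or $2$. On $V$ consider $o(y)=\vp(y)-\vp(-y)$. It is odd, continuous and homogeneous. By \eqref{mon}, it is nondecreasing in the direction $g_j$. We claim that $o\ge0$ on a half-space.

This is clear if $\dim V=1$. If $\dim V=2$, take coordinates with $g_j=(1,0)$. If the nondecreasing function $s\mapsto o(s,1)$ has no zero, then $o\ge0$ on $\{y_2\ge0\}$ or on $\{y_2\le0\}$. If it vanishes at $s_0$, the formula
\[
o(y)=y_2|y_2|\,o(y_1/y_2,1)\qquad(y_2\ne0)
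\]
shows that $o\ge0$ on $\{y_1\ge s_0y_2\}$.

Lemma \ref{L42}, with $w=\vp$, now gives a quadratic form $P\ge\vp$ on $V_j$ that factors through $V$ and satisfies $\E P(G_{\Theta_j})\le c$. By \eqref{mon}, $P(g_j)\ge\vp(g_j)\ge\vp(0)=0$. Therefore
\[
\E P(G_{\Theta_{j-1}})=\E P(G_{\Theta_j})-P(g_j)\le c.
\]
The restriction $w_{j-1}$ of $P$ to $V_{j-1}$ satisfies \eqref{ind1} and \eqref{ind2}. The induction is complete.
\end{proof}

\begin{Corollary}
Assume {\rm(S1)} and {\rm(S2)}, let $\Bf_x$ be uniformly Lipschitz in $x$, and let $\bu$ be optimal. Take $\cM(t)=\partial_x^2\bar H(t,\bx(t))$.
\begin{itemize}
\item[\rm(i)] If $n\le2$, then {\rm(P)} holds with one matrix adjoint.
\item[\rm(ii)] Let $n$ be arbitrary. If $U$ is a compact convex subset of a Euclidean space, $\Bf$ is affine in $u$, and $\bu(t)$ lies in the relative interior of $\bar U(t)$ a.e., then {\rm(I)} and {\rm(P)} hold with one matrix adjoint.
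\end{itemize}
\end{Corollary}

\begin{proof}
In (i), $d(t)\le2$. In (ii), $C(t)$ is a linear space, so $C_1(t)=C(t)$.
\end{proof}

\begin{Remark}
A terminal cost $h$ with Lipschitz gradient is included by adding the interval $[T,T+1]$, on which $f=0$ and $f^0=h$ (cut off for large $|x|$). Then $-W(T)\in\partial^2h(\bx(T))$. If there is no running cost and $\nabla h(\bx(T))\ne0$, then $R(t)\perp\psi(t)\ne0$ on $[0,T]$. For such problems, (i) holds for $n\le3$.
\end{Remark}

\section{Sharpness of the Conditions}

Let $K\subset\R^n$ be a closed convex cone that is not a linear space. Put $D=K\cap(-K)$ and $d=n-\dim D$. A \emph{$K$-problem} is a problem
\[
\dot x=B(t)u,\quad x(0)=0,\qquad U=\{v\in K:|v|\le1\},\qquad J(u)=\int_0^Tf^0(t,x)\,dt
\]
satisfying (S2), in which:
\begin{itemize}
\item $B$ is piecewise constant, and each of its values is invertible or zero;
\item $f^0_x$ is uniformly Lipschitz in $x$, and $f^0_x(t,0)=0$;
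\item $\bu=0$ is a global minimizer.
\end{itemize}
Here $\psi=0$, every control is singular, $C(t)=B(t)K\times\{0\}$, and $\cM(t)=-\partial_x^2f^0(t,0)$.

\begin{Theorem}\label{T51}
Every $K$-problem has a matrix adjoint satisfying {\rm(P)} if and only if $d\le2$. Every $K$-problem has a matrix adjoint satisfying {\rm(I)} if and only if $d\le1$.
\end{Theorem}

\begin{proof}
Where $B(t)\neq0$ we have $d(t)\le d$, and elsewhere $C(t)=\{0\}$. So the ``if'' parts follow from Theorems \ref{T43} and \ref{T44}.

For the converses, define on $\R^2$, in polar coordinates,
\[
\vp_0=r^2\Big(\cos3\theta+\frac1{16}\cos6\theta-1\Big),\qquad\omega_i=\Big(\cos\frac{2\pi i}3,\ \sin\frac{2\pi i}3\Big),\quad i=1,2,3.
\]
The function $\vp_0$ has a Lipschitz gradient, and
\begin{equation}\label{phi0}
\vp_0(\omega_i)=\frac1{16},\qquad\Delta\vp_0=-(4\cos^23\theta+5\cos3\theta+2)\le-\frac7{16},\qquad\sum_i\omega_i\omega_i^\top=\frac32I.
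\end{equation}

Identify $D^\perp$ with $\R^d$. The cone $K_0=K\cap D^\perp$ is nonzero and pointed. Fix a unit vector $v_0\in K_0$ and a linear functional $\ell$ on $\R^d$ that is positive on $K_0\setminus\{0\}$. Given $g\in\R^d\setminus\{0\}$, let $B_g$ be an invertible map that is the identity on $D$, sends $v_0$ to $g$, and maps $\ker\ell$ with very small norm onto a complement of $\R g$ in $\R^d$. Then $B_gK_0$ contains $g$ and lies in an arbitrarily thin cone around $\R_+g$.

The costs below depend only on the component $y\in\R^d$ of $x$. They are cut off outside a ball containing all trajectories, so that (S2) holds.

\emph{The case $d\ge3$.} Let $g_1,g_2,g_3$ be the first three coordinate vectors, and
\[
\vp(y)=\vp_0(y_1\omega_1+y_2\omega_2+y_3\omega_3)+\kappa(y_1y_2+y_1y_3+y_2y_3).
\]
On the orthant generated by the $g_i$, the second term vanishes only on the three axes, where the first is positive away from $0$. So for large $\kappa$, $\vp$ is positive on this orthant away from $0$.

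Take $T=3$, $B=B_{g_i}$ on $(i-1,i)$, and $f^0=1_{(2,3)}(t)\vp(y)$. If the three cones are thin enough, $\vp\ge0$ on their sum, so $\bu=0$ is a global minimizer. Every matrix adjoint is continuous, and constant on $[0,2]$. Hence (P) implies $\ip{W(2)g_i,g_i}\le0$ for $i=1,2,3$. So does (I), applied to controls equal to $v_0$ on a short interval and to $0$ elsewhere. But \eqref{phi0} gives
\[
\sum_{i=1}^3\ip{W(2)g_i,g_i}=\int_2^3\sum_{i=1}^3M_{ii}(t)\,dt\ge\frac32\cdot\frac7{16}>0.
\]
So both (P) and (I) fail for every matrix adjoint.

\emph{The case $d=2$.} Let $g_1=2\omega_1$, $g_2=2\omega_2$, $g_3=g_4=\omega_3$, and $S(y)=y_1^2-y_2^2/3$. Take $T=7$, with the following data on consecutive unit intervals:
\[
\begin{array}{c|ccccccc}
B&B_{g_1}&B_{g_2}&0&B_{g_3}&0&B_{g_4}&0\\ \hline
f^0&0&0&2S&0&-S+\ve\vp_0&0&y_1^2
\end{array}
\]
The cost is a continuous homogeneous function of the four increments of $y$. If these are $a_jg_j$ with $a_j\ge0$, it equals
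\[
\Psi(a)+\ve\vp_0(a_1g_1+a_2g_2+a_3g_3),\qquad\Psi(a)=4a_1a_2+2a_3a_4+(a_1+a_2-a_4)^2 .
\]
On $\R_+^4$, the form $\Psi$ is nonnegative and vanishes exactly on the rays through
\[
a^1=(1,0,0,1),\qquad a^2=(0,1,0,1),\qquad a^3=(0,0,2,0).
\]
At $a^i$, the argument of $\vp_0$ is $2\omega_i$, where $\vp_0>0$. So for small $\ve>0$ the cost is positive on $\R^4_+\setminus\{0\}$. For thin enough cones, $\bu=0$ is then a global minimizer.

Let $W$ be any matrix adjoint. On $(4,5)$, the $y$-block of $M$ is $S''-\ve M_0(t)$ with $M_0(t)\in\partial^2\vp_0(0)$. Let $z^i$ be the jet of the control equal to $\frac12a^i_jv_0$ on the $j$-th interval where $B\ne0$. By \eqref{Q} and \eqref{phi0},
\[
\sum_{i=1}^3Q_W(z^i)=-\frac14\sum_i\Psi(a^i)-\frac\ve2\int_4^5\sum_i\ip{M_0\omega_i,\omega_i}\,dt=-\frac{3\ve}4\int_4^5\tr M_0\,dt>0 .
\]
So (I) fails for every matrix adjoint.
\end{proof}

The next example shows that a common adjoint gives more than a generalized Hessian chosen separately for each direction.

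\begin{Example}
Let $\dot x=u\in[0,1]^2$, $x(0)=0$, and, on a large ball,
\[
f^0=\tfrac13|x|^2-\sum_{i=1}^3\big(\ip{\omega_i,x}^+\big)^2 .
\]
The control $0$ satisfies the maximum principle with $\psi=0$. The set $\cM(t)$ contains the matrices $M_i=2\omega_i\omega_i^\top-\frac23I$. For each $g$ there is an $i$ with $\ip{\omega_i,g}^2\le|g|^2/4$, so that $\ip{M_ig,g}\le0$. Thus each single inequality in (P) holds for some matrix adjoint. However, every element of $\cM(t)$ has trace at least $2/3$, so no adjoint serves both coordinate vectors. Theorem \ref{T44} rejects the control $0$.
\end{Example}

Finally, in Theorem \ref{T43} the Lipschitz gradient cannot be replaced by a H\"older gradient, whatever generalized Hessian is used.

\begin{Example}
Let $0<\theta<1$. Let $b$ be a nonconstant nondecreasing function of Cantor type on $[0,1]$, with $b'=0$ a.e., $b(1)=0$ and $|b(t)-b(s)|\le\frac14|t-s|^\theta$. Take $T=1$, $\dot x=u\in[-1,1]$, $x(0)=0$, and $f^0=|x|^{1+\theta}+2b(t)xu$ for $|x|\le2$, cut off outside. Integration by parts gives
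\[
J(u)=\int_0^1|x|^{1+\theta}dt-\int_0^1x^2\,db .
\]
We have $|x(t)|\le t$, and $|x(s)|\ge|x(t)|/2\ge t-s$ for $s\in[t-|x(t)|/2,t]$. Hence
\[
x(t)^2\le4\int_{\{s:\ 0\le t-s\le|x(s)|\}}|x(s)|\,ds .
\]
Fubini's theorem and the H\"older bound give $\int x^2db\le\int|x|^{1+\theta}ds$. So $\bu=0$ is a global minimizer. All controls are singular, with jets $(u,-2bu)$, and all velocities are reversible.

If \eqref{adj} is solved with any $M\in L^1(0,1)$, then (I) says that
\[
\frac12\int_0^1MX^2\,dt+\int_0^1X^2\,db\le0
\]
for all Lipschitz $X$ with $X(0)=0$. This forces $db\le-\frac12M\,dt$, which is impossible because $db$ is a nonzero singular measure.
\end{Example}

\footnotesize
\begin{thebibliography}{99}
\bibitem{AM} A. A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434 (2026).
\bibitem{BDS} L. Barbet, A. Daniilidis and P. Soravia, Generalized Hessians of $C^{1,1}$-functions and second-order viscosity subjets, SIAM J. Optim., 20 (2010), pp. 3040--3058.
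\bibitem{Bo} J.-M. Bony, Principe du maximum dans les espaces de Sobolev, C. R. Acad. Sci. Paris S\'er. A, 265 (1967), pp. 333--336.
\bibitem{CV} C. Castaing and M. Valadier, ``Convex Analysis and Measurable Multifunctions'', Lecture Notes in Math. 580, Springer, Berlin, 1977.
\bibitem{Cl} F. H. Clarke, ``Optimization and Nonsmooth Analysis'', Wiley, New York, 1983.
\bibitem{CDZ} Q. Cui, L. Deng and X. Zhang, Second order optimality conditions for optimal control problems on Riemannian manifolds, ESAIM Control Optim. Calc. Var., 25 (2019), Art. 35.
\bibitem{DZ} L. Deng and X. Zhang, Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds, J. Differential Equations, 272 (2021), pp. 854--910.
\bibitem{FH} H. Frankowska and D. Hoehener, Pointwise second-order necessary optimality conditions and second-order sensitivity relations in optimal control, J. Differential Equations, 262 (2017), pp. 5735--5772.
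\bibitem{GK} R. Gabasov and F. M. Kirillova, High order necessary conditions for optimality, SIAM J. Control, 10 (1972), pp. 127--168.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control, 4 (1966), pp. 716--731.
\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot and V. H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, Appl. Math. Optim., 11 (1984), pp. 43--56.
\bibitem{Io} A. D. Ioffe, Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647 (2019).
\bibitem{Jac} D. H. Jacobson, A new necessary condition of optimality for singular control problems, SIAM J. Control, 7 (1969), pp. 578--595.
\bibitem{Le} B. Ya. Levin, ``Distribution of Zeros of Entire Functions'', Amer. Math. Soc., Providence, 1964.
\bibitem{Lou} H. Lou, Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp. 1445--1464; arXiv:1008.1020.
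\bibitem{Wa} J. Warga, A second-order condition that strengthens Pontryagin's maximum principle, J. Differential Equations, 28 (1978), pp. 284--307.
\end{thebibliography}
\end{document}
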